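# ReLU Classifiers beyond the Minimal Model: Exact Asymptotics and Sharp Step-Size Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen, Yadav, Mody and Schmidt (2026) found the exact asymptotics of gradient descent (GD) with logistic loss for a two-neuron ReLU classifier on three points. Their results cover constant steps and the schedule $\eta_t=\kappa|w_t|$ with $\kappa\le1/4$. We strengthen them in three ways. First, we treat two-layer ReLU networks with fixed output weights, of any width and on any dataset. For every constant step $\eta$, a single iterate of small loss forces $\theta_t/\log t$ to converge to a KKT point $\hat\theta$ of the max-margin problem, with loss asymptotic to $\|\hat\theta\|^2/(\eta t)$. An analogous result holds for growing steps. Second, for the three-point model we give a necessary and sufficient condition on the steps for the exact asymptotics to hold in the active cone. This improves the rate $1/(t\log t)$ to rates such as $e^{-t/\log t}$. Third, we find the threshold in the open range $1/4<\kappa\le1/2$. The asymptotics hold from every initialization in the cone if $\kappa<\kappa_\star=0.4320\ldots$, while the loss can be unbounded if $\kappa_\star<\kappa<1/2$.

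## 1 INTRODUCTION

Neural networks are often trained at the edge of stability (EoS), where the loss is not monotone (Cohen et al., 2021). ReLU activations are a second source of non-monotonicity: a step across a kink can raise the loss, however small the step is. Both effects obstruct the usual proofs of implicit bias.

Nguyen et al. (2026) overcome them for the *minimal model*
$$f_{w,b,g}(x)=[wx+b]_++[-wx+b]_++g,\tag{1}$$
trained on the inputs $-1,0,1$ with labels $+1,-1,+1$. Inside the active cone $\mathcal C=\{|w|>|b|\}$, their Theorems 4.5 and 5.3 determine the iterates up to $o(1)$. The loss is asymptotic to $5/(\eta t)$ for constant steps, and to $5/(2\kappa t\log t)$ for $\eta_t=\kappa|w_t|$ with $\kappa\le1/4$. They leave open wider networks, higher-dimensional data, and the range $1/4<\kappa\le1/2$. We therefore ask:

> *For which networks and which step sizes do these exact asymptotics hold?*

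Write $S_t=\sum_{s<t}\eta_s$. We prove the following.

- **Any width and any data.** Suppose $S_t\to\infty$ and $\eta_t/S_t\to0$. For a two-layer ReLU network with fixed output weights, either $S_t\mathcal L(\theta_t)\to\infty$, or $\theta_t/\log S_t\to\hat\theta$ and $S_t\mathcal L(\theta_t)\to\|\hat\theta\|^2$ for a KKT point $\hat\theta$. With constant steps, one iterate of small loss guarantees the second case (Theorem 4.1, Corollary 4.2).
- **All admissible schedules.** For trajectories of (1) in $\mathcal C$, these two conditions on $S_t$ are necessary and sufficient for the exact asymptotics. No small-loss assumption is needed (Theorem 5.1, Corollary 5.2).
- **A sharp threshold.** The theorem for $\eta_t=\kappa|w_t|$ extends to all $\kappa$ below the root $\kappa_\star\approx0.432$ of a cubic. It is false for every $\kappa\in(\kappa_\star,1/2)$ (Theorem 5.3).
- **Untied weights.** With two independent input weights, we replace the known average-loss bound by exact asymptotics (Corollary 6.1).

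## 2 RELATED WORK

**Logistic regression.** Soudry et al. (2018) identify the max-margin direction and, for nondegenerate data, the limiting residual. Our inclusion (5) is a nonsmooth version of their residual equation. Wu et al. (2023) allow arbitrary constant steps. Large or adaptive steps give much faster rates on linearly separable data (Wu et al., 2024; Zhang et al., 2025). Kale et al. (2026) obtain $e^{-\Omega(t^{1/3})}$ with steps of order $S_t/\log^2S_t$, and the schedule in Corollary 5.2 is of the same cumulative type.

**EoS oscillations.** Crawshaw and Liu (2026) and Wen et al. (2026) bound the oscillatory phase for linear predictors by showing that oscillations force rapid growth. Appendix C uses a related count, applied to the monotone coordinates found by Nguyen et al. (2026). The scale-free limit in Appendix D is in the spirit of the perceptron limit of Tyurin (2025).

**Neural implicit bias.** Lyu and Li (2020) and Ji and Telgarsky (2020) treat ReLU networks under gradient flow. The GD results of Lyu and Li and of Cai et al. (2024) require smoothness. The closest result to Theorem 4.1 is due to Schechtman and Schreuder (2025). For constant-step (S)GD on nonsmooth homogeneous networks of any depth, they show that the direction approaches the KKT set and that the loss is at most $t^{-c}$ for some $c>0$. They assume that the normalized margin has a positive lower limit, and point out that a single good iterate is not known to ensure this. For our narrower class and full-batch GD, we prove this stability. We also obtain a single limit direction and the exact loss constant, and we allow growing steps.

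## 3 PROBLEM SETUP

**Notation.** Let $\ell(z)=\log(1+e^{-z})$ and $\sigma(z)=1/(1+e^{-z})$, and use the convention $\mathrm{ReLU}'(0)=0$. Write $L_t=\mathcal L(\theta_t)$. Step sizes are positive and may depend on the iterates.

**Definition 3.1 (Regular schedule).** The schedule $(\eta_t)$ is *regular* if $S_t\to\infty$ and $\eta_t/S_t\to0$.

Constant steps, polynomially growing steps and $\eta_t=e^{t^{0.99}}$ are regular. Monotonicity is not required.

**Setup.** We minimize $\mathcal L(\theta)=\sum_{i=1}^n\ell(q_i(\theta))$, where the margins are
$$q_i(\theta)=\langle l_i,\theta\rangle+\sum_j c_{ij}[\langle z_j,\theta\rangle]_+\tag{2}$$
for finitely many fixed vectors $l_i,z_j$ and real numbers $c_{ij}$. Every two-layer ReLU or leaky ReLU network with fixed output weights has this form, on every dataset. Output weights may have either sign, and trainable biases and weight sharing are allowed.

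Let $D_i(\theta)$ be the set of vectors $l_i+\sum_jc_{ij}s_jz_j$, where $s_j=1$, $s_j=0$ or $s_j\in[0,1]$ according as $\langle z_j,\theta\rangle$ is positive, negative or zero. The *feature* $x_i(\theta)\in D_i(\theta)$ takes $s_j=0$ in the last case. GD is
$$\theta_{t+1}=\theta_t+\eta_t\sum_i\sigma(-q_i(\theta_t))\,x_i(\theta_t).$$

**Definition 3.2 (KKT points).** A vector $\hat\theta$ is a *KKT point* if $\min_iq_i(\hat\theta)=1$ and $\hat\theta$ is a nonnegative combination of elements of the sets $D_i(\hat\theta)$ with $i\in I:=\{i:q_i(\hat\theta)=1\}$.

Let $q_i^\circ$ be obtained from $q_i$ by freezing each ReLU with $\langle z_j,\hat\theta\rangle\neq0$ in its state at $\hat\theta$. It again has the form (2), with associated sets $D_i^\circ$. We call $\hat\theta$ *sharp* if $\min_{i\in I}q_i^\circ(r)<0$ for all nonzero $r\perp\hat\theta$.

**The minimal model.** For (1), put $W=|w|$ and $\vartheta=(W,b,g)$, and let
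$$x_{\rm e}=(1,1,1),\quad x_-=(0,0,-1),\quad x_+=(0,-2,-1),\quad \hat\vartheta=(2,0,-1)=2x_{\rm e}+2x_-+x_+.$$
Set $u=\langle\vartheta,x_{\rm e}\rangle$, $v_\pm=\langle\vartheta,x_\pm\rangle$, $v=\min\{v_-,v_+\}$, $B=\sigma(-u)$ and $A=\sigma(-v)$. Let $\bar\vartheta$ be the component of $\vartheta$ orthogonal to $\hat\vartheta$.

**Lemma 3.3 (Nguyen et al., 2026, Lemmas 3.2, 3.3, B.1, B.2, F.1).**

(a) Every parameter with all margins positive lies in $\mathcal C$. On $\mathcal C$ we have $\mathcal L=2\ell(u)+\ell(v)$.

(b) If $\theta_t\in\mathcal C$, then $w$ keeps its sign and $\vartheta_{t+1}=\vartheta_t+\eta_t(2B_tx_{\rm e}+A_tx_\pm)$, with $x_+$ used exactly when $b_t>0$. If also $2\eta_tA_t\le W_t$, then $\theta_{t+1}\in\mathcal C$.

(c) If $\theta_0\in\mathcal C$ and $\eta_t=\kappa W_t$ with $0<\kappa\le1/2$, then GD stays in $\mathcal C$ and $W_t\to\infty$.

## 4 GENERAL TWO-LAYER NETWORKS

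Our first theorem makes no assumption on the data, and activation patterns may switch forever.

**Theorem 4.1 (Implicit bias and exact loss asymptotics).** For every model (2) there is $\epsilon_\star>0$ such that, for every initialization and every regular schedule, the following are equivalent.

(i) For some time $s$,
$$L_s\le\epsilon_\star\qquad\text{and}\qquad\eta_t\le\epsilon_\star\,(1/L_s+S_t-S_s)\quad\text{for all }t\ge s.\tag{3}$$

(ii) $\liminf_tS_tL_t<\infty$.

(iii) There is a KKT point $\hat\theta$ such that
$$\frac{\theta_t}{\log S_t}\to\hat\theta,\qquad L_t=\frac{\|\hat\theta\|^2}{S_t}\,(1+o(1)).\tag{4}$$

When these hold, every limit point $r$ of the residual $r_t=\theta_t-\hat\theta\log S_t$ satisfies
$$\hat\theta\in\sum_{i\in I}e^{-q_i^\circ(r)}D_i^\circ(r).\tag{5}$$
If $\hat\theta$ is sharp, then $(r_t)$ is bounded.

For constant steps, (3) is a condition on one iterate, which gives a dichotomy.

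**Corollary 4.2 (Constant step sizes).** For every constant $\eta>0$ and every initialization, either $L_t>\epsilon_\star\min\{1,1/\eta\}$ for all $t$, or $\theta_t/\log t\to\hat\theta$ and $\eta tL_t\to\|\hat\theta\|^2$ for a KKT point $\hat\theta$.

The corollary applies to the fixed-output MNIST architecture for which Nguyen et al. (2026) observe a $1/t$ rate. No other rate of convergence to zero is possible for that architecture with constant steps.

The proof, in Appendices A and B, measures progress over windows of many steps. A piecewise linear model has only finitely many local configurations of features. This makes the progress uniform over the unbounded region of small loss.

## 5 INCREASING STEP SIZES

We now return to the minimal model.

### 5.1 A Necessary and Sufficient Condition

**Theorem 5.1 (Characterization of step sizes).** Suppose GD on (1), with arbitrary positive steps, stays in $\mathcal C$. The following are equivalent.

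(i) The schedule is regular.

(ii) $S_t\to\infty$, and
$$\vartheta_t=\hat\vartheta\log S_t+(-\log3,\,0,\,\log3)+o(1),\qquad L_t=\frac5{S_t}(1+o(1)).\tag{6}$$

(iii) $L_t\to0$ and $\bar\vartheta_t$ converges.

Constant steps recover Theorem 4.5 of Nguyen et al. (2026). The next schedule enforces cone invariance by itself.

**Corollary 5.2 (Attainable rates).** Let $\Lambda_t>0$ increase strictly to infinity with $\Lambda_{t+1}/\Lambda_t\to1$. From every $\theta_0\in\mathcal C$, GD with
$$\eta_t=\min\Big\{\Big(\frac{\Lambda_{t+1}}{\Lambda_t}-1\Big)(1+S_t),\ \frac{|w_t|}{2L_t}\Big\}$$
stays in $\mathcal C$, satisfies (6), and has $L_t\sim C/\Lambda_t$ for some $C>0$. Conversely, every trajectory in $\mathcal C$ with $L_t\to0$ and convergent $\bar\vartheta_t$ has $L_t=e^{-o(t)}$.

Thus the rate $e^{-t/\log t}$ is compatible with a convergent orthogonal component, and no exponential rate is.

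### 5.2 The Threshold for $\eta_t=\kappa|w_t|$

This schedule is not automatically regular, because repeated loss spikes could make $|w_t|$ grow geometrically. Let $\kappa_\star=0.43201\ldots$ be the unique root in $(0,1/2)$ of
$$4\kappa^3-10\kappa^2-8\kappa+5=0.$$

**Theorem 5.3 (Sharp threshold).** Run GD on (1) with $\eta_t=\kappa|w_t|$.

(a) If $0<\kappa<\kappa_\star$, then (6) holds from every $\theta_0\in\mathcal C$, with $S_t\sim2\kappa t\log t$. In particular, $L_t\sim5/(2\kappa t\log t)$.

(b) If $\kappa_\star<\kappa<1/2$, there is $\theta_0\in\mathcal C$ from which GD stays in $\mathcal C$, $\inf_tL_t>0$, and $L_t\ge ce^{ct}$ for all odd $t$, where $c>0$.

The trajectories in (b) are endless sequences of loss spikes. After division by $|w_t|$, they stay near an orbit of period six. Appendix D proves both parts.

## 6 UNTIED WEIGHTS

Consider $[w_1x+b]_++[w_2x+b]_++g$ on the same three points, with $\theta=(w_1,w_2,b,g)$. Nguyen et al. (2026, Theorem 6.4) bound the average loss by $O(\log^2T/T)$ for $\eta\le1$ and initializations near the max-margin ray. The next result covers all those trajectories, and every other constant-step trajectory whose loss is not bounded away from zero.

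**Corollary 6.1.** Suppose the step is constant and $\inf_tL_t=0$, or more generally that the schedule is regular and (3) holds. Then, after possibly exchanging the neurons,
$$\theta_t=(2,-2,0,-1)\log S_t+(-\log10,\ \log10,\ 0,\ \log5)+o(1),\qquad L_t\sim 9/S_t.$$

## 7 CONCLUSION

The constant $5$ in the minimal model is the squared norm of a KKT point, and the law $L_t\sim\|\hat\theta\|^2/S_t$ governs late training for all two-layer ReLU networks with fixed output weights. In the active cone of the minimal model, the exact asymptotics hold precisely for regular schedules. Steps proportional to the weight can fail to be regular, even though they preserve the cone.

**Limitations and future work.** The threshold $\epsilon_\star$ comes from compactness and is not explicit. For general networks we do not show that it is reached, and we do not train the output layer. Theorem 5.3 leaves the two values $\kappa=\kappa_\star$ and $\kappa=1/2$ undecided. Its counterexamples are finely tuned, and we do not claim that they are typical.

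**AI use statement.** This paper, including its proofs, was written by an AI system. It reports no experiments, and the proofs have not been machine-checked.

---

# Supplementary Materials

**Conventions.** For a model (2), put
$$Q=\min_iq_i,\qquad\Phi=-\log\sum_ie^{-q_i},\qquad p_i=e^{\Phi-q_i}.$$
Let $R$ bound the norms of all elements of all sets $D_i(\theta)$. Unnumbered positive constants $c,C$ may change from line to line.

**Frequently used facts.** The functions $q_i$, $Q$ and $\Phi$ are $R$-Lipschitz. Every $d\in D_i(\theta)$ satisfies $\langle d,\theta\rangle=q_i(\theta)$. The set $D_i(\theta)$ is unchanged by positive scaling of $\theta$, and it contains $D_i(\theta')$ for $\theta'$ near $\theta$. Moreover,
$$\Phi\le Q\le\sum_ip_iq_i\le\Phi+\log n,\qquad\mathcal L\le e^{-\Phi}\le e^{\mathcal L}-1.\tag{7}$$
In particular, $e^{-\Phi}\le2\mathcal L$ when $\mathcal L\le1$.

## A PROGRESS OVER WINDOWS

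We use the differential-inclusion method and the nonsmooth chain rule (Benaïm et al., 2005; Davis et al., 2020; Bolte and Pauwels, 2021). Our windows may escape to infinity, so we prove the needed statements directly.

An *$\epsilon$-path* is the piecewise linear curve $\theta(\tau)$ through points $\theta(\tau_t)=\theta_t$ satisfying
$$\tau_{t+1}=\tau_t+\alpha_t,\qquad\theta_{t+1}=\theta_t+\alpha_t\Big(\sum_ip_i(\theta_t)x_i(\theta_t)+e_t\Big),\tag{8}$$
where $0<\alpha_t\le\epsilon$ and $\|e_t\|\le\epsilon\le1$. Its speed is at most $R+1$. Since $\sigma(-q)=e^{-q}(1-\sigma(-q))$, GD satisfies (8) with
$$\alpha_t=\eta_te^{-\Phi(\theta_t)},\qquad\|e_t\|\le Re^{-\Phi(\theta_t)}.\tag{9}$$

**Lemma A.1 (Limits of windows).** There are $\mu>0$ and a finite set $\Gamma\subset\mathbb R$, depending only on the model, with the following property. Let $\theta^\nu:[0,1]\to\mathbb R^{\dim\theta}$ be unit-length time windows of $\epsilon_\nu$-paths, where $\epsilon_\nu\to0$. Along a subsequence, $\Phi(\theta^\nu(0))\to\phi\in[-\infty,\infty]$ and, uniformly in $\tau$,
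$$\theta^\nu(\tau)-\theta^\nu(0)\to\xi(\tau),\qquad\Phi(\theta^\nu(\tau))-\Phi(\theta^\nu(0))\to\int_0^\tau\|\dot\xi\|^2$$
for a Lipschitz curve $\xi$. Moreover:

(a) If $\phi=\pm\infty$, then $\|\dot\xi\|^2\ge2\mu$ almost everywhere.

(b) If $\phi$ is finite and $\xi=0$ on some $[0,h]$ with $h>0$, then $\phi\in\Gamma$. If in addition $\theta^\nu(0)\to\theta'$, then $0\in\sum_ip_i(\theta')D_i(\theta')$.

**Proof.** *Step 1 (the limiting model).* Pass to a subsequence along which $\xi$ exists by the Arzelà–Ascoli theorem, $\phi$ exists, and
$$\langle z_j,\theta^\nu(0)\rangle\to\zeta_j\in[-\infty,\infty],\qquad p_i(\theta^\nu(0))\to\pi_i.$$
Let $\psi_j(s)=[\zeta_j+s]_+-[\zeta_j]_+$, read as $s$ if $\zeta_j=\infty$ and as $0$ if $\zeta_j=-\infty$. Define
$$\tilde q_i(y)=\langle l_i,y\rangle+\sum_jc_{ij}\psi_j(\langle z_j,y\rangle),\qquad\tilde\Phi=-\log\sum_i\pi_ie^{-\tilde q_i},\qquad\tilde p_i=\pi_ie^{\tilde\Phi-\tilde q_i}.$$
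Define $\tilde D_i(y)$ like $D_i$, with $s_j\in\partial\psi_j(\langle z_j,y\rangle)$. Locally uniformly in $y$,
$$\Phi(\theta^\nu(0)+y)-\Phi(\theta^\nu(0))\to\tilde\Phi(y),\qquad p_i(\theta^\nu(0)+y)\to\tilde p_i(y).$$

*Step 2 (the energy identity).* Fix $\tau<1$. For small $h$ and large $\nu$, each preactivation with $\zeta_j+\langle z_j,\xi(\tau)\rangle\ne0$ has that sign at all iterates used during $[\tau,\tau+h]$. The features of these iterates therefore lie in $\tilde D_i(\xi(\tau))$. Their weights are $\tilde p_i(\xi(\tau))+O(h)+o(1)$. Average the velocities, let $\nu\to\infty$, and then let $h\to0$. By convexity of the sets $\tilde D_i$,
$$\dot\xi\in\sum_i\tilde p_i(\xi)\tilde D_i(\xi)\quad\text{almost everywhere.}\tag{10}$$
A Lipschitz function has derivative zero almost everywhere on a level set. So, almost everywhere, $\zeta_j+\langle z_j,\xi\rangle=0$ implies $\langle z_j,\dot\xi\rangle=0$. Hence $\frac{d}{d\tau}\tilde q_i(\xi)=\langle d,\dot\xi\rangle$ for every $d\in\tilde D_i(\xi)$. With (10), this gives $\frac d{d\tau}\tilde\Phi(\xi)=\|\dot\xi\|^2$.

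*Step 3 (part (a)).* Let $J=\{i:\pi_i>0\}$. For $i\in J$ we have $(q_i-\Phi)(\theta^\nu(0))\to-\log\pi_i$. Let $K$ be the convex hull of the vectors $l_i+\sum_jc_{ij}s_jz_j$ with $i\in J$, where $s_j=1$ if $\zeta_j=\infty$, $s_j=0$ if $\zeta_j=-\infty$, and $s_j\in\{0,1\}$ otherwise. By (10), $\dot\xi\in K$ almost everywhere.

Each $d\in K$ satisfies $\langle d,\theta^\nu(0)\rangle=\Phi(\theta^\nu(0))+O(1)$. If $\phi$ is infinite, it follows that $0\notin K$. Only finitely many polytopes $K$ can occur, so those not containing $0$ have squared distance at least some $2\mu>0$ from it.

*Step 4 (part (b)).* Here (10) gives $0\in\sum_{i\in J}\pi_i\tilde D_i(0)$. This is the last assertion when $\theta^\nu(0)\to\theta'$.

Let $V$ be the orthogonal complement of $\{z_j:\zeta_j=0\}$, and let $h_i$ be the projection of $l_i+\sum_{\zeta_j>0}c_{ij}z_j$ onto $V$. Projecting the inclusion gives $\sum_{i\in J}\pi_ih_i=0$. Since $\operatorname{dist}(\theta^\nu(0),V)\to0$,
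$$\langle h_i,\theta^\nu(0)\rangle=q_i(\theta^\nu(0))+o(1)\to\phi-\log\pi_i\qquad(i\in J).$$
The range of a linear map is closed, so some $y$ satisfies $\langle h_i,y\rangle=\phi-\log\pi_i$ for all $i\in J$. This $y$ is a stationary point of the convex function $\sum_{i\in J}e^{-\langle h_i,\cdot\rangle}$, whose minimum is therefore $e^{-\phi}$. Only finitely many such functions can occur. ∎

**Lemma A.2 (Growth or convergence).** There are $\epsilon_0,M,C_0>0$, depending only on the model, such that the following hold.

(a) On an $\epsilon_0$-path starting at a point with $\Phi\ge M+C_0$, all times $\tau\le\tau'$ in the domain satisfy
$$\Phi(\theta(\tau'))\ge\Phi(\theta(\tau))+\mu(\tau'-\tau)-C_0.$$

(b) Suppose (8) holds with $\alpha_t\to0$, $e_t\to0$, $\tau_t\to\infty$ and $\Phi(\theta(\tau))=o(\tau)$. Then $\Phi(\theta_t)$ has a finite limit, and every limit point $\theta'$ of $(\theta_t)$ satisfies $0\in\sum_ip_i(\theta')D_i(\theta')$.

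**Proof.** There are $\epsilon_0$ and $M$ such that, on every unit window of every $\epsilon_0$-path,
$$|\Phi(\theta(\tau))|\ge M\quad\Longrightarrow\quad\Phi(\theta(\tau+1))\ge\Phi(\theta(\tau))+\mu.\tag{11}$$
Otherwise, counterexamples with $\epsilon_0\to0$ and $M\to\infty$ would contradict Lemma A.1(a). Within a window, $\Phi$ changes by at most $R(R+1)$. Put $C_0=\mu+R(R+1)$.

(a) Iterating (11) proves the inequality for every $\tau$ with $\Phi(\theta(\tau))\ge M$. Applying it at the starting time shows that every $\tau$ qualifies.

(b) The function $\Phi(\theta(\tau))$ is bounded above by (a), and bounded below by (11). Suppose it does not converge. Choose $\phi'<\phi$ strictly between its lower and upper limits, with $\phi\notin\Gamma$. There are arbitrarily late times at which it equals $\phi$ and then stays at most $\phi$ until it reaches $\phi'$. Each such descent takes time at least some $h\in(0,1]$. A limit of windows starting at these times has $\int_0^h\|\dot\xi\|^2\le0$, contradicting Lemma A.1(b).

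So $\Phi$ converges. Every limit of late windows then has $\xi=0$, and Lemma A.1(b) gives the inclusion. ∎

**Lemma A.3.** There are finitely many KKT points.

**Proof.** Suppose two KKT points $\theta,\theta'$ have the same set $I$ and the same signs, in $\{-,0,+\}$, of all preactivations. Then they have the same sets $D_i$, and $\langle d,\theta-\theta'\rangle=0$ for all $d\in D_i$ with $i\in I$. Both points lie in the span of these vectors $d$, so $\theta=\theta'$. ∎

## B PROOFS FOR GENERAL NETWORKS

**Proof of Theorem 4.1.** Clearly (iii) implies (ii). Assume (ii), and fix $K>\max\{1,\liminf S_tL_t\}$. Choose $s$ so late that $S_sL_s\le K$, $L_s\le\epsilon_\star$, and $\eta_t\le\epsilon_\star S_t/K$ for $t\ge s$. Then (3) holds.

It remains to derive (iii) and the residual statements from (3). Write $\Phi_t=\Phi(\theta_t)$ and $E_t=e^{\Phi_t}$, and use (9).

*Step 1 (stability).* Let $C_1=e^{C_0}(2+1/\mu)$. Choose $\epsilon_\star$ so that
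$$2\epsilon_\star\le e^{-M-C_0},\qquad(R+1)C_1\epsilon_\star\le\epsilon_0.$$
Then $\Phi_s\ge M+C_0$. Suppose the iterates from time $s$ to time $t$ form an $\epsilon_0$-path. Lemma A.2(a) gives $E_r\le e^{C_0}E_te^{-\mu(\tau_t-\tau_r)}$ for $s\le r\le t$. Comparing the sum with an integral,
$$1/L_s+S_t-S_s\le2E_s+\sum_{r=s}^{t-1}\alpha_rE_r\le C_1E_t.$$
By (3) and (9), $\alpha_t\le C_1\epsilon_\star\le\epsilon_0$ and $\|e_t\|\le RC_1L_s\le\epsilon_0$. By induction, the whole trajectory after time $s$ is an $\epsilon_0$-path, and $S_t=O(E_t)$.

Regularity now gives $E_t\to\infty$, $\alpha_t\to0$ and $e_t\to0$. Since the speed is bounded, $\tau_t\to\infty$. By Lemma A.2(a) and $\Phi\le R\|\theta\|$, both $\Phi(\theta(\tau))$ and $\|\theta(\tau)\|$ are of exact order $\tau$.

*Step 2 (the direction).* We track a normalized soft margin, following Lyu and Li (2020). For constant steps, approach to the KKT set also follows from Step 1 and Schechtman and Schreuder (2025).

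For large integers $k$, let
$$\varrho_k=\|\theta(k)\|,\quad\omega_k=\frac{\theta(k)}{\varrho_k},\quad\gamma_k=\frac{\Phi(\theta(k))}{\varrho_k},\quad\Delta_k=\theta(k+1)-\theta(k).$$
By (7) and Step 1, $\gamma_k=Q(\omega_k)+o(1)$ is bounded away from zero. Also by (7), $\langle\omega_k,\Delta_k\rangle=\gamma_k+o(1)$, and hence $\varrho_{k+1}-\varrho_k=\gamma_k+o(1)$. Lemma A.1 and Jensen's inequality give $\Phi(\theta(k+1))-\Phi(\theta(k))\ge\|\Delta_k\|^2-o(1)$. Therefore
$$\varrho_{k+1}(\gamma_{k+1}-\gamma_k)\ge\|\Delta_k\|^2-\gamma_k^2-o(1)=\|\Delta_k-\gamma_k\omega_k\|^2-o(1).$$

Let $\omega$ be a limit point of $(\omega_k)$ that is not the direction of a KKT point. Then $Q(\omega)\omega$ lies outside the compact convex set
$$K_\omega=\operatorname{conv}\bigcup_{i:\,q_i(\omega)=Q(\omega)}D_i(\omega).$$
When $\omega_k$ is close to $\omega$, the vector $\Delta_k$ is within $o(1)$ of $K_\omega$, because all other examples have exponentially small weights. So there are a ball around $\omega$ and $c>0$ such that
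$$\gamma_{k+1}-\gamma_k\ge c/k\quad\text{for all large }k\text{ with }\omega_k\text{ in the ball.}\tag{12}$$

The increments of $\gamma_k$ tend to zero. If $\gamma_k$ did not converge, then by Lemma A.3 it would cross downward, infinitely often, a level that is not the value of $Q$ at any KKT direction. A limit point of $\omega_k$ along these crossings would contradict (12). Thus $\gamma_k\to\gamma>0$.

Since $\|\omega_{k+1}-\omega_k\|=O(1/k)$, a visit at time $k$ to the concentric ball of half the radius is followed by at least $ck$ steps in the full ball. By (12), these raise $\gamma_k$ by a fixed amount, which can happen only finitely often. Hence every limit point is a KKT direction. There are finitely many of these and $\omega_{k+1}-\omega_k\to0$, so $\omega_k\to\hat\theta/\|\hat\theta\|$ for one KKT point $\hat\theta$. It follows that
$$\gamma=1/\|\hat\theta\|,\qquad\theta(\tau)/\tau\to\gamma^2\hat\theta.$$

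*Step 3 (the loss constant).* Put $\lambda_t=\gamma^2\langle\hat\theta,\theta_t\rangle$ and $\bar\theta_t=\theta_t-\lambda_t\hat\theta$. Consider the model with margins
$$\bar q_i(\theta)=q_i^\circ(\theta)-\gamma^2\langle\hat\theta,\theta\rangle\qquad(i\in I).$$
It has the form (2), and we mark its associated objects with bars. It is invariant under translation along $\hat\theta$.

For large $t$, every frozen ReLU has the same state at $\theta_t$ as at $\hat\theta$. Thus, for $i\in I$,
$$\langle\hat\theta,x_i(\theta_t)\rangle=1,\qquad\bar q_i(\bar\theta_t)=q_i(\theta_t)-\lambda_t,\qquad\bar x_i(\bar\theta_t)=x_i(\theta_t)-\gamma^2\hat\theta.$$
The weights $p_i(\theta_t)$ with $i\notin I$ tend to zero. Projecting (8) shows that $\bar\theta_t$ satisfies (8) for the barred model, with the same $\alpha_t$ and with errors tending to zero. It also shows that $\lambda_{t+1}-\lambda_t\sim\gamma^2\alpha_t$.

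By Step 2, $\bar\theta_t=o(\tau_t)$. Lemma A.2(b) therefore gives $\bar\Phi(\bar\theta_t)\to\phi\in\mathbb R$, so $\Phi_t=\lambda_t+\phi+o(1)$. Consequently,
$$\eta_t=\alpha_tE_t\sim\gamma^{-2}e^\phi\big(e^{\lambda_{t+1}}-e^{\lambda_t}\big).$$
Summing gives $S_t\sim\gamma^{-2}e^{\phi+\lambda_t}\sim\gamma^{-2}/L_t$. In particular, $\lambda_t-\log S_t$ converges. This proves (4).

*Step 4 (the residual).* We have $r_t=\bar\theta_t+(\lambda_t-\log S_t)\hat\theta$, and Step 3 gives $\sum_{i\in I}e^{-q_i^\circ(r_t)}\to\gamma^{-2}$. At a limit point $r$, therefore,
$$\bar p_i(r)=\gamma^2e^{-q_i^\circ(r)},\qquad\bar D_i(r)=D_i^\circ(r)-\gamma^2\hat\theta.$$
The inclusion in Lemma A.2(b) becomes (5). If $\hat\theta$ is sharp, homogeneity and compactness give $\bar\Phi(\bar\theta_t)\le-c\|\bar\theta_t\|$. Since $\bar\Phi(\bar\theta_t)$ converges, $r_t$ is bounded. ∎

**Lemma B.1.** For the minimal model with a regular schedule, $\liminf S_tL_t<\infty$ implies (6).

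**Proof.** Apply Theorem 4.1. The KKT point lies in $\mathcal C$. In reflected coordinates it satisfies $\langle\vartheta,x\rangle\ge1$ for $x=x_{\rm e},x_-,x_+$, and it is a nonnegative combination of the tight features. It is therefore the unique minimum-norm solution of these constraints, namely $\hat\vartheta=2x_{\rm e}+2x_-+x_+$, with $\|\hat\vartheta\|^2=5$.

The three features form a basis and the coefficients $2,2,1$ are positive. So every nonzero $r\perp\hat\vartheta$ has negative inner product with one of them, and $\hat\vartheta$ is sharp. Both $x_-$ and $x_+$ must appear in (5), so the $b$-coordinate of $r$ is zero. Comparing coefficients gives $2e^{-u(r)}=2$ and $e^{-v(r)}=3$. The bounded sequence $r_t$ thus has the single limit point $(-\log3,0,\log3)$. ∎

**Proof of Corollary 6.1.** After exchanging neurons, every parameter with positive margins has $w_1>|b|$ and $-w_2>|b|$ (Nguyen et al., 2026, Lemma G.1). The features there are
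$$x_1=(1,0,1,1),\quad x_2=(0,-1,1,1),\quad x_-=(0,0,0,-1),\quad x_+=(0,0,-2,-1).$$
They form a basis, and each has inner product one with $(2,-2,0,-1)=2x_1+2x_2+3x_-+2x_+$. As in Lemma B.1, this is the only KKT point up to the exchange, and it is sharp. Its squared norm is $9$.

Inclusion (5) forces the $b$-coordinate of $r$ to vanish. It then gives $e^{-\langle r,x_1\rangle}=e^{-\langle r,x_2\rangle}=2$ and $e^{-\langle r,x_-\rangle}=5$. These equations determine the stated residual. ∎

## C PROOFS FOR REGULAR SCHEDULES

From now on we work with the minimal model in $\mathcal C$. Put
$$a_t=\eta_tA_t,\quad\beta_t=2\eta_tB_t,\quad m=\min\{u,v\},\quad d=u-v,$$
$$P=u+v_+=W-b,\qquad N=u+3v_-=W+b-2g.$$
Note that $u+v=W-|b|>0$ and $\mathcal L\le3e^{-m}$. Lemma 3.3(b) gives the following increments.

| | $\Delta W$ | $\Delta u$ | $\Delta v_-$ | $\Delta v_+$ | $\Delta P$ | $\Delta N$ |
|---|---|---|---|---|---|---|
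| $b\le0$ | $\beta$ | $3\beta-a$ | $a-\beta$ | $a-3\beta$ | $0$ | $2a$ |
| $b>0$ | $\beta$ | $3\beta-3a$ | $a-\beta$ | $5a-3\beta$ | $2a$ | $0$ |

If $d\le0$, then $a\le\beta/2$. If $d\ge5$, then $v>-d/2$ gives $A/B=(1+e^{v+d})/(1+e^v)\ge e^{d/2}>8$. Hence
$$d\le0\ \Longrightarrow\ \Delta u\ge\tfrac32\beta,\ \ \Delta v<0;\qquad d\ge5\ \Longrightarrow\ \Delta v\ge\tfrac14a\ge\beta,\ \ \Delta u<0.\tag{13}$$
A time has *type U* if $d<-1$, *type V* if $d>6$, and *type X* otherwise. A *run* is a maximal interval of times of one type.

**Lemma C.1.** If GD stays in $\mathcal C$ and the schedule is regular, then $\liminf S_tL_t<\infty$.

**Proof.** Suppose instead that $S_tL_t\to\infty$, so that $e^{m_t}=o(S_t)$. We show that each run barely changes $\log S_t$, and that there are too few runs to account for its growth.

Since $q\sigma(-q)\le1$, we have $\|\theta_{t+1}\|^2\le\|\theta_t\|^2+C(\eta_t+\eta_t^2)$. Regularity gives $\max_{r\le t}\eta_r=o(S_t)$, and hence $\|\theta_t\|=o(S_t)$.

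*Step 1 (runs are short).* We claim that $S_{t+1}-S_s=o(S_t)$ as $s\to\infty$, uniformly over intervals $[s,t]$ of a single type.

The function $\psi(z)=z+e^z$ is convex, with $\psi'(z)=1/\sigma(-z)$. On an interval of type U, (13) gives $\psi(u_{r+1})-\psi(u_r)\ge3\eta_r$. Since $u=m$ there,
$$3(S_t-S_s)\le|u_s|+|u_t|+e^{m_t}=o(S_t).$$
The last step contributes $\eta_t=o(S_t)$. Type V is identical, using $\psi(v_{r+1})-\psi(v_r)\ge\eta_r/4$.

At times of type X we have $v>-3$, so $A\ge ce^{-v}$. If $b>0$, then $P/2=m+O(1)$, and the step increases $e^{P/2}$ by at least $e^{P/2}a\ge c\eta$. The coordinate $P$ never decreases. At the last such time $r\in[s,t]$ we have $e^{P_r/2}=O(e^{m_r})=o(S_t)$. So the step sizes with $b>0$ sum to $o(S_t)$. The same argument with $e^{N/4}$ handles $b\le0$.

This proves the claim. Every run is therefore finite, and the increase of $\log S_t$ over the $j$-th run tends to zero as $j\to\infty$.

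*Step 2 (reversals need large steps).* Call a step a *reversal* if it changes the type from V to U, from X to U, or from X to V. Any three consecutive changes of type include a reversal.

At a reversal $d_t\ge-1$, so $B_t\le eA_t$ and $\beta_t\le6a_t$. The table then gives $|\Delta d|\le36a_t$. By (13), a step entering U must start at $d>0$, and a step from X to V must start at $d<5$. Thus $|\Delta d|>1$ and $a_t>1/36$.

At every sufficiently late reversal,
$$v_t\le\log S_t,\qquad u_t\le\log S_t+3a_t.\tag{14}$$
The first bound follows from $e^{-v_t}\ge A_t>1/(36\eta_t)$. For the second, if $t$ has type X, then $u_t\le m_t+6\le\log S_t$. Otherwise $t+1$ has type U, so $u_t\le m_{t+1}+3a_t\le\log S_t+3a_t$.

*Step 3 (counting reversals).* Let $\varphi(z)=z$ for $z\le0$ and $\varphi(z)=\log(1+z)$ for $z>0$. This function is increasing, concave and $1$-Lipschitz. Define
$$H_t=\varphi(P_t-2\log S_t)+\varphi(N_t-4\log S_t).$$
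At a late reversal with $b_t>0$, (14) gives $P_t-2\log S_t\le3a_t$, while $P$ increases by $2a_t$. If $b_t\le0$, the same statements hold for $N_t-4\log S_t$ and $N$. For $z\le3a$ and $a>1/36$, concavity gives
$$\varphi(z+2a)-\varphi(z)\ge\log\frac{1+5a}{1+3a}\ge\log\frac{41}{39}.$$
Hence, for all late $t$,
$$H_{t+1}-H_t\ge\log\tfrac{41}{39}\cdot\mathbf 1\{t\text{ is a reversal}\}-6\log(S_{t+1}/S_t).$$
Since $H_T\le C\log S_T$, there are $O(\log S_T)$ reversals before time $T$, and so $O(\log S_T)$ runs. Letting $T\to\infty$ along the ends of runs, Step 1 gives $\log S_T=o(\log S_T)$, a contradiction. ∎

**Proof of Theorem 5.1.** Lemmas C.1 and B.1 show that (i) implies (ii), and (ii) clearly implies (iii).

Assume (iii). The increment of $\bar\vartheta_t$ is the projection of $\beta_tx_{\rm e}+a_tx_\pm$. The vector $\hat\vartheta$ lies in neither plane $\operatorname{span}\{x_{\rm e},x_\pm\}$, so the projection is injective on each. Thus $a_t,\beta_t\to0$.

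Put $\lambda_t=\langle\hat\vartheta,\vartheta_t\rangle/5$. By (iii), $\lambda_t\to\infty$ and $2B_t+A_t\sim Ge^{-\lambda_t}$ for some $G>0$. Also $\lambda_{t+1}-\lambda_t=\eta_t(2B_t+A_t)/5\to0$. Therefore
$$\eta_t\sim\frac5G\big(e^{\lambda_{t+1}}-e^{\lambda_t}\big),\qquad S_t\sim\frac5Ge^{\lambda_t},$$
and the schedule is regular. ∎

**Proof of Corollary 5.2.** Since $A_t\le L_t$, Lemma 3.3(b) keeps GD in $\mathcal C$. Write $\epsilon_t=\Lambda_{t+1}/\Lambda_t-1$, so that $\epsilon_t\to0$ and $\sum_t\epsilon_t=\infty$.

If $S_t$ were bounded, then $\theta_t$ and $L_t$ would be bounded. As $W_t\ge W_0$, we would have $\eta_t\ge\min\{\epsilon_t,c\}$, a contradiction. So the schedule is regular and (6) holds.

The second term in the minimum is then asymptotic to $W_tS_t/10$, while the first is $o(S_t)$. Hence the first is eventually selected, and $(1+S_t)/\Lambda_t$ is eventually constant. The converse follows from Theorem 5.1, because regularity gives $\log S_t=o(t)$. ∎

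## D PROOF OF THE SHARP THRESHOLD

Let $k=2\kappa<1$. Then $k_\star=2\kappa_\star\in(0.86,0.87)$ is the root of $k^3-5k^2-8k+10$, which is decreasing on $[0,1]$. By Lemma 3.3(c), GD stays in $\mathcal C$ and $W_t\to\infty$.

In the coordinates $Y=1+b/W$ and $Z=N/W$,
$$\frac{2u}W=3Y-Z,\qquad\frac{2v}W=\min\{Z-Y,\ Z+4-5Y\},\qquad\frac{u+v}W=\min\{Y,2-Y\}.$$
One GD step is exactly $W'=W(1+kB)$ and
$$Y'=\frac{Y+2kB-kA\mathbf 1\{Y>1\}}{1+kB},\qquad Z'=\frac{Z+kA\mathbf 1\{Y\le1\}}{1+kB}.\tag{15}$$

Both parts of the proof lead to the affine contraction
$$F(Z)=\rho\,\big((1-k/6)Z+k\big),\qquad\rho=\frac{2-k^2}{2(1+k)}.$$
Its fixed point $Z_\star$ satisfies
$$Z_\star=\frac{12-6k^2}{14+6k-k^2},\qquad Z_\star-3(1-k)=-\frac{3(k^3-5k^2-8k+10)}{14+6k-k^2}.\tag{16}$$

### D.1 Convergence below the Threshold

**Lemma D.1.** If $\liminf W_tL_t=0$, then (6) holds and $S_t\sim2\kappa t\log t$.

**Proof.** Choose $s$ with $W_s\ge1$ and $W_sL_s$ sufficiently small. As long as the iterates after $s$ form an $\epsilon_0$-path, Lemma A.2(a) gives $e^{-\Phi_t}\le2L_se^{C_0-\mu h}$, where $h=\tau_t-\tau_s$. Also $W_t\le W_s+h$, because $\beta_t\le\alpha_t$. By (9), both $\alpha_t$ and $\|e_t\|$ are at most $CW_sL_s\le\epsilon_0$. So the iterates form an $\epsilon_0$-path forever.

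Since $W_t\to\infty$, we get $\tau_t\to\infty$ and hence $B_t\to0$. Thus $\eta_{t+1}/\eta_t\to1$, the increasing schedule is regular, and Theorem 5.1 gives (6). Finally, $\eta_t\sim2\kappa\log S_t$, so the increments of $S_t/\log S_t$ tend to $2\kappa$. This gives $S_t\sim2\kappa t\log t$. ∎

To handle the remaining case we extract a scale-free system. A *state* is a pair $(Y,Z)$ with $1-k\le Y\le Z/3\le2/3$. Its *deficit* is $\delta=Z/3-Y\ge0$, which corresponds to $-2u/(3W)$. A *round* maps one state to another in two moves.

1. Choose $x\in[0,k]$, with $x=k$ if $\delta>0$, and move to
$$(Y_1,Z_1)=\Big(\frac{Y+2x}{1+x},\ \frac Z{1+x}\Big).$$
This point must satisfy $\tilde v:=\min\{Z_1-Y_1,\ Z_1+4-5Y_1\}\le0$.
2. Choose $y\in[0,k]$, with $y=k$ if $\tilde v<0$. In a *plus round*, $Y_1\ge1$ and the new state is $(Y_1-y,Z_1)$. In a *minus round*, $Y_1\le1$ and the new state is $(Y_1,Z_1+y)$.

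**Lemma D.2.** If $\inf_tW_tL_t>0$, there is an infinite sequence of consecutive rounds.

**Proof.** The hypothesis gives $m_t\le\log W_t+C$, so $\max\{A_t,B_t\}\ge c/W_t$. Consequently, for any fixed $\epsilon>0$,
$$v_t\ge\epsilon W_t\ \Longrightarrow\ a_t=o(\beta_t),\qquad u_t\ge\epsilon W_t\ \Longrightarrow\ \beta_t=o(a_t).\tag{17}$$

*Step 1 (eventually $1-k\le Y\le3/2$ and $Z\le2$).* We show that each quantity below, at every late step, either becomes nonpositive or drops by at least $\beta_t$. Since $\sum_t\beta_t=\infty$, each is eventually nonpositive forever.

- Consider $W(1-k-Y)$. If $Y>1$, then (15) gives $Y'\ge1-k$. Otherwise the drop is $(1+k)\beta$.
- Consider $W(Z-2)$. If $Z\le2-k$, then $Z'\le2$. If $Y>1$, the drop is $2\beta$. In the remaining case $v\ge(1-k)W/2$, and the drop is $2\beta-2a\ge\beta$ by (17).
- Consider $W(Y-3/2)$, once $Z\le2$. If $Y\le1$, then $Y'\le(1+2k)/(1+k)\le3/2$. Otherwise $u\ge W/2$, and the drop is $2a-\beta/2\ge\beta$ by (17).

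Also $Z_t\ge N_0/W_t$, so the normalized iterates are bounded.

*Step 2 (alternating runs).* Step 1 gives $u+v\ge cW$. Since $m\le\log W+C$, every late time has either type U with $v\ge cW$, or type V with $u\ge cW$. No run is infinite, because (13) would then make $m$ grow at least as fast as $W$. So U-runs and V-runs alternate.

Number the pairs consisting of a U-run and the following V-run. By a diagonal argument, choose indices $J_\nu\to\infty$ such that, for each $j\ge0$, the following data of pair $J_\nu+j$ converge: the normalized iterates at the start of each run, and $A$, $B$ and $\mathbf 1\{b>0\}$ at the last step of each run. The limits at the starts of U-runs are states, and the limits at the starts of V-runs have $\tilde v\le0$. It remains to identify the two moves.

*Step 3 (U-runs).* If the limiting deficit is zero, (13) shows that all steps before the last have total size $o(W)$. By (15) and (17), the last step gives move 1 with $x=\lim kB$.

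If the deficit is positive, the first step has $B\to1$ and raises $u$ by $3kW(1+o(1))$. The preceding step started at $u>0$ and lowered $u$ by at most $3kW/2$. So the first step ends the run, and $x=k$.

*Step 4 (V-runs).* If $\tilde v=0$, then (13) again shows that only the last step matters. It gives move 2 with $y=\lim kA$.

If $\tilde v<0$, the first step has $A\to1$ and gives move 2 with $y=k$. We check that this step ends the run, by showing that $v/W$ has a positive limit afterwards. In the minus case,
$$Z_1+k\ge\frac{3(1-k)}{1+k}+k>1\ge Y_1.$$
In the plus case,
$$(1+x)(Y_1-k)=Y+(2-k)x-k\le Y+k(1-k)\le\min\{2Y,\ 11/12\}.$$
Since $2Y<Z$, this gives $Y_1-k<\min\{Z_1,1\}$, as required. ∎

**Lemma D.3.** If $k<k_\star$, there is no infinite sequence of consecutive rounds.

**Proof.** Suppose there is one. Primes denote the state after a round.

*Step 1 (minus rounds).* A minus round satisfies $Z_1\le Y_1$ and $3Y_1\le Z_1+k$. Hence $Y_1\le k/2$ and $Z'\le3k/2$. The choice $x=k$ would give $Y_1\ge1$, so $\delta=0$. The two inequalities now read
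$$1-k\le\frac Z3\le x\le\frac k{6-k},\qquad\text{and also}\qquad\delta'\le\frac k3-\frac{2x}{1+x}.\tag{18}$$

*Step 2 (plus rounds).* A plus round has $x\ge1-Y\ge1/3$, so $Z'\le3Z/4$. Since $Z\ge3(1-k)$ always, minus rounds occur infinitely often. By (18), $k\ge4-\sqrt{10}$, so $0.83<k<0.87$.

Discard the rounds up to and including the first minus round. From then on $Z<3/2$ and $Y<1/2$. Every plus round therefore has $x>1/2$ and $Z_1<1\le Y_1$. Thus $\tilde v<0$ and $y=k$, which gives
$$(1+x)(2-k+\delta')=2+\delta.\tag{19}$$
A state with $\delta>0$ starts a plus round with $x=k$, and then (19) forces $\delta\ge k(1-k)>0.11$.

*Step 3 (after a minus round).* Here $x\ge1-k>0.13$, so (18) gives $\delta'<0.06$. By Step 2, $\delta'=0$, and so $Z'=3Y_1=(Z+6x)/(1+x)$. This expression increases in $x$ and in $Z$, so (18) yields
$$1<\frac{9(1-k)}{2-k}\le Z'\le(1-k/6)Z+k.\tag{20}$$
A minus round requires $Z\le3k/(6-k)<0.51$. A plus round divides $Z$ by at most $1.87$, and $1/1.87>0.51$. Hence at least two plus rounds separate consecutive minus rounds.

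*Step 4 (the return map).* Consider the last two plus rounds before a minus round, and let $\delta$ be the deficit between them. The second ends with deficit zero. By (19) it has $1+x=(2+\delta)/(2-k)$, so $x\le k$ forces $\delta\le k(1-k)$. The first has $1+x\ge2/(2-k+\delta)$. Together they divide $Z$ by at least
$$\frac{2(2+\delta)}{(2-k)(2-k+\delta)}\ge\frac{2(1+k)}{2-k^2}=\frac1\rho,$$
because the left side decreases in $\delta$.

With (20), the values of $Z$ at the starts of consecutive minus rounds satisfy $Z_{\rm next}\le F(Z)$. Their upper limit is thus at most $Z_\star$. By (16), $Z_\star<3(1-k)$, contradicting the definition of a state. ∎

**Proof of Theorem 5.3(a).** Lemmas D.2 and D.3 give $\liminf W_tL_t=0$. Apply Lemma D.1. ∎

### D.2 Divergence above the Threshold

**Proof of Theorem 5.3(b).** Let $k_\star<k<1$. We construct a cycle of three rounds and then a true GD trajectory that follows it.

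*Step 1 (the cycle).* Start at $Z^{(1)}=Z_\star$ with deficit zero. Take $y=k$ in all three rounds.

- **A minus round with $x^{(1)}=k/(6-k)$.** For $k>0.86$ we have $Z_\star/3<0.14<x^{(1)}$, so $Z_1<Y_1$. Also $3Y_1=Z_1+k$, so $Y_1<k/2$. The round ends with deficit zero at $Z^{(2)}=(1-k/6)Z_\star+k=Z_\star/\rho<3/2$.
- **A plus round with $x^{(2)}=k^2/(2-k^2)$.** The condition $Y_1>1$ is equivalent to $Z_\star>3(1-k)$, which holds by (16). It forces $x^{(2)}>1/2$, so $Z_1<1$. By (19), the round ends with deficit $k(1-k)>0$, and with $Y>1-k$.
- **A plus round with $x=k$.** Since $Y>1-k$, we have $Y_1>1>Z_1$. By (19), the round ends with deficit zero at $Z=\rho Z^{(2)}=Z_\star$.

All three intermediate points have $\tilde v<0$. All six points have $Y\in(0,2)\setminus\{1\}$. The numbers $B^{(i)}=x^{(i)}/k$ lie in $(0,1)$.

*Step 2 (two boxes).* The triple $(W,Z,B)$ is a coordinate system on $\{w>0\}$. For $i=1,2$, define
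$$\mathcal B_i=\{W\ge W_\star,\ |Z-Z^{(i)}|\le\epsilon,\ |B-B^{(i)}|\le\epsilon\}.$$
First fix $\epsilon$ small, and then take $W_\star$ large. On each box $u$ is bounded, so the deficit is $O(1/W_\star)$ and the box lies in $\mathcal C$.

Let $T_1$ be two GD steps on $\mathcal B_1$, and let $T_2$ be four GD steps on $\mathcal B_2$. By the strict inequalities in Step 1, $b$ is nonzero with a fixed sign at each of these steps. Hence $T_i$ is continuous. Apart from the initial $B$, every residual used tends uniformly to $0$ or $1$ as $W_\star\to\infty$. With $x=kB$, (15) gives the final deficit and the final $Z$, uniformly up to $o(1)$:
$$T_1:\ \Big(\frac k3-\frac{2x}{1+x},\ \ \frac Z{1+x}+k\Big),\qquad T_2:\ \Big(\frac{k^2-2x/(1+x)}{1+k},\ \ \frac Z{(1+x)(1+k)}\Big).\tag{21}$$
In each case the first entry is strictly decreasing in $x$ and vanishes at $x^{(i)}$.

*Step 3 (crossing curves).* Say that a continuous curve *crosses* $\mathcal B_i$ if it lies in $\mathcal B_i$ and $B$ takes the two values $B^{(i)}\pm\epsilon$ at its ends.

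Take such a curve. By (21), its image under $T_i$ has $u\le-cW$ at one end and $u\ge cW$ at the other, where $c=c(\epsilon)>0$. So $B$ runs from nearly $1$ to nearly $0$ along the image. By continuity, there is a closed subcurve on whose image $B$ stays in $[B^{(3-i)}-\epsilon,B^{(3-i)}+\epsilon]$ and takes the two extreme values at the ends.

On this subcurve the final deficit is $O(1/W_\star)$, so (21) forces $x=x^{(i)}+o(1)$. The final $Z$ then differs from $Z^{(3-i)}$ by at most $\epsilon/(1+x^{(i)})+o(1)\le\epsilon$. Also $W$ never decreases. Thus, for one sufficiently large $W_\star$, every curve crossing $\mathcal B_i$ has a subcurve whose image crosses $\mathcal B_{3-i}$.

*Step 4 (the trajectory).* Start with any curve crossing $\mathcal B_1$ and apply Step 3 repeatedly. This yields nested compact parameter intervals. A point in their intersection is an initialization whose trajectory visits $\mathcal B_1$ and $\mathcal B_2$ alternately forever.

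At every even time this trajectory has $B_t\ge c$. Hence $L_t\ge c$ at even times, and $W_t$ grows geometrically. At every odd time $v_t\le-cW_t$, so $L_t\ge cW_t$. This proves (b). ∎
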